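# LEARNING GAUSSIAN-MIXTURE FLOW MAPS FROM DATA ALONE: FROM A DIMENSION-FREE JACOBIAN BOUND TO POLYNOMIAL SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-step generators approximate the flow map that carries a noise seed to a data point. Existing guarantees for Gaussian mixtures rest on a global Lipschitz bound for this map, which is exponential in the separation of the means and can be infinite when covariances differ. We show that no such bound is needed. For any mixture of $K$ Gaussians with bounded condition number at the truncation time, the flow map is $\mathrm{poly}(K/\beta)$-Lipschitz around all but a $\beta$ fraction of seeds. The bound is independent of the dimension, the means and the weights, and it covers low-rank components in different subspaces. Consequently, the flow map of any distribution close to such a mixture can be learned from polynomially many data samples, without a velocity teacher and with nearly linear dependence on dimension and rank. A lower bound shows that a polynomial factor in $K/\beta$ is unavoidable.

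## 1 INTRODUCTION

Consistency models, MeanFlow and related methods replace the numerical integration of a probability flow by one evaluation of a learned flow map (Song et al., 2023; Geng et al., 2025; Boffi et al., 2025). Anonymous (2026) showed that a transport loss controls the regression error of this map, and proved a polynomial learning bound for low-rank Gaussian mixtures. That theorem has three restrictions. Its empirical loss evaluates the true velocity, the data must be exactly a mixture, and the velocity must obey a global one-sided Lipschitz bound $L$, which enters the constants through $e^L$.

The last restriction is severe. It fails for two Gaussians supported on perpendicular lines (Proposition 4.1). The cause is the boundary between components, along which nearby trajectories separate very quickly. A random seed may avoid such boundaries, but a deterministic trajectory has a new chance to meet one at every noise level. This raises a first question: *How sensitive is a long-horizon flow map at a random seed?*

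Sensitivity matters most when there is no teacher. The velocity must then be estimated, and the flow amplifies the estimation error. Learning the distribution does not settle the matter, since two close distributions could still send the same seed to different points. Our second question is therefore: *Can the flow map of an approximate Gaussian mixture be learned from polynomially many data samples?*

### 1.1 CONTRIBUTIONS

**A dimension-free sensitivity bound.** Theorem 4.2 bounds the local Lipschitz constant of the flow map of every finite Gaussian mixture outside a set of seeds of probability $\beta$. The bound is polynomial as soon as one of the condition number, the rank, or $1/\beta$ is bounded. It is quasi-polynomial in all cases.

**Teacher-free surrogates.** For arbitrary data and a mixture model, both the ordinary flow matching loss and the Hellinger distance control the flow-map error, with the same factor (Theorem 5.1).

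**Learnability from data.** Theorem 6.1 gives a parametric rate, up to logarithms, that tolerates misspecification. A residual network of polynomial depth realizes the estimate. Theorem 6.4 shows that order $K^2$ samples can be necessary where cluster-conditioned maps need only order $K$.

## 2 RELATED WORK

**Stability and learning of flow maps.** Up to a change of variables, the flow map is the heat-flow map of Kim & Milman (2012). Chewi et al. (2025; 2026) prove stability in the target under a Hessian condition that makes the map globally Lipschitz. For mixtures with a shared covariance, the constant of Chewi et al. (2025) is exponential in the squared norm of the means. The distillation bounds of Gao et al. (2026) carry a similar Grönwall factor. Yakovlev (2026) obtains rates for self-distillation from data, with constants exponential in an inverse power of the noise level. To our knowledge, no earlier result learns the flow map of a general mixture from polynomially many data samples, even for spherical components. Polynomial bounds are known for the distribution itself (Ashtiani et al., 2020) and for stochastic sampling (Li et al., 2025).

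**Jacobians of transport maps.** The contraction property of the data-to-noise map is known (Klartag & Putterman, 2023; Mikulincer & Shenfeld, 2023). Lemma A.2 follows the transport proof of the Prékopa–Leindler inequality (McCann, 1994) and involves the regularized determinant used by Ramer (1974). Fang & Nolot (2014) use this determinant to bound derivatives of optimal transport maps, whose Jacobians are symmetric. Flow-map Jacobians are products of positive matrices and can rotate (Abdelgalil & Georgiou, 2025). Controlling that rotation, in Lemma A.3, is the main new step.

## 3 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $H(f,g)^2=\int(\sqrt f-\sqrt g)^2$. The constants $C,c>0$ are universal and may change between occurrences. Every data law on $\mathbb R^d$ is assumed to satisfy $\mathbb E e^{a\|x_0\|^2}<\infty$ for some $a>0$. The value of $a$ enters no bound.

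**Flow maps.** Let $x_t=(1-t)x_0+tg$ with independent $x_0\sim p$ and $g\sim\mathcal N(0,I)$, and let $v_p(x,t)=\mathbb E[g-x_0\mid x_t=x]$. Fix $\epsilon\in(0,1)$. The flow map $X_p(z)$ solves $\dot x=v_p(x,t)$ from the seed $z$ at $t=1$ down to $t=\epsilon$.

We work in the coordinates $\lambda=(1-t)/t\in[0,\Lambda]$ and $y=x_t/t=\lambda x_0+g$, where $\Lambda=(1-\epsilon)/\epsilon$. Let $p_\lambda$ be the density of $y$. The ODE becomes
$$\frac{dy}{d\lambda}=m_p(y,\lambda):=\mathbb E[x_0\mid\lambda x_0+g=y].$$
The posterior has density at most $\exp(\frac12\mathbb E\|y-\lambda x_0\|^2)$ with respect to $p$. By Jensen's inequality, the smooth field $m_p$ therefore grows at most linearly in $y$. Its solution maps $T^p_{\lambda\to\lambda'}$ are diffeomorphisms that push $p_\lambda$ to $p_{\lambda'}$. Put $T_p=T^p_{0\to\Lambda}$ and $S_p=T_p^{-1}$, so that $X_p=\epsilon T_p$.

We use Tweedie's formulas and the relative de Bruijn identity (Verdú, 2010):
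$$\lambda m_p=y+\nabla\log p_\lambda,\qquad \nabla m_p=\lambda\,\mathrm{Cov}(x_0\mid y)\succeq0,\tag{1}$$
$$\mathrm{KL}(p_\Lambda\|q_\Lambda)=\int_0^\Lambda\lambda\,\mathbb E_{p_\lambda}\|m_p-m_q\|^2\,d\lambda.\tag{2}$$
By (1), $T^p_{\lambda'\to\lambda}$ is 1-Lipschitz for $\lambda\le\lambda'$. Differentiating $s\mapsto T^p_{s\to\lambda}(w_s)$ along any piecewise smooth curve $w$ then gives
$$\|T^p_{\lambda'\to\lambda}(w_{\lambda'})-w_\lambda\|\le\int_\lambda^{\lambda'}\|\dot w_s-m_p(w_s,s)\|\,ds.\tag{3}$$

**Definition 3.1 (Mixture parameters).** Let $q=\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\Sigma_k)$, where $0\preceq s_-I\preceq\Sigma_k\preceq s_+I$ and $\operatorname{rank}(\Sigma_k-s_-I)\le d^*$. Its width $\sigma$ and condition number $\kappa$ at time $\epsilon$ are given by
$$\sigma^2=\epsilon^2+(1-\epsilon)^2s_-,\qquad \kappa\sigma^2=\epsilon^2+(1-\epsilon)^2s_+.$$

Every finite Gaussian mixture has this form. Components of zero weight are omitted. The low-rank model of Anonymous (2026) has $s_-=0$ and treats $s_+$ and $\epsilon$ as constants, so $\kappa$ is constant there. Finite datasets and mixtures with a common spherical covariance have $\kappa=1$ for every $\epsilon$.

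## 4 SENSITIVITY OF GAUSSIAN-MIXTURE FLOW MAPS

We first show that a worst-case bound is impossible.

**Proposition 4.1 (No global Lipschitz bound).** *Let $q=\frac12\mathcal N(0,e_1e_1^\top)+\frac12\mathcal N(0,e_2e_2^\top)$ on $\mathbb R^2$. There is $c_\epsilon>0$ such that $\|\nabla X_q(a,a)\|\ge\epsilon\exp(c_\epsilon a^2)$ for all $a\in\mathbb R$.*

This mixture thus violates Assumption 6.4(v) of Anonymous (2026) for every $L$, as well as the Hessian condition of Chewi et al. (2025; 2026).

Random seeds behave very differently. For $\beta\in(0,1)$, define
$$M_\beta=\left(\frac{2K}{\beta}\cdot\min\left\{\Big(\frac{2K}{\beta}\Big)^{\log\kappa},\ \ \kappa^{d^*},\ \ \kappa K^{1/\beta}\right\}\right)^{C}.\tag{4}$$
Each statement below holds for a sufficiently large universal $C$ in (4).

**Theorem 4.2 (Dimension-free sensitivity bound).** *Let $q$ be any Gaussian mixture as in Definition 3.1. With probability at least $1-\beta$ over $z\sim\mathcal N(0,I_d)$,*
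$$\|\nabla X_q(z')\|\le\sigma M_\beta\qquad\text{for all }z'\text{ with }\|z'-z\|\le1/M_\beta.$$

*Proof sketch.* Compare the backward mixture flow with the affine flow of one component, and let $J$ be the Jacobian of one relative to the other. A convex combination of the two flows is injective. Changing variables through it bounds an exponential moment of $\operatorname{tr}(J-I)-\log\det J$, less a small multiple of $\|J-I\|_F^2$. For a general matrix this does not control the smallest singular value, because rotations contribute negatively. The positivity in (1) limits those rotations. This handles the whole range in which noise dominates the component covariances, however far apart the means are. Only $O(\log\kappa)$ noise scales remain. Appendix A gives the details. □

**Remark 4.3.** For bounded $\kappa$, we have $M_\beta=\mathrm{poly}(K/\beta)$ at every rank. For bounded rank, $M_\beta=\mathrm{poly}(K\kappa/\beta)$. For fixed $\beta$, $M_\beta=\mathrm{poly}(K\kappa)$.

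## 5 TEACHER-FREE SURROGATES FOR FLOW-MAP ERROR

Let $p$ be an arbitrary data law and $q$ a mixture model. The excess flow matching loss is
$$\mathcal E=\int_\epsilon^1\mathbb E\|v_q(x_t,t)-v_p(x_t,t)\|^2\,dt,\qquad x_0\sim p.$$
It differs from the regression loss with target $g-x_0$ by a constant independent of $q$, so minimizing it requires no teacher.

**Theorem 5.1 (Stability of the flow map).** *Let $q$ be as in Definition 3.1 and let $p$ be any data law. Let $\Delta$ be either*

*(a) $\Delta=\sqrt{\mathcal E/\epsilon}$, or*

*(b) $\Delta=h\big(3+\sqrt{\log_+(R/(\epsilon h))}\big)$, where $h\ge H(p_\Lambda,q_\Lambda)$, $h>0$, and both laws satisfy $\mathbb E\|x_0\|^2\le R^2$.*

*If $M_\beta\Delta\le1$, then with probability at least $1-\beta$ over $z\sim\mathcal N(0,I_d)$,*
$$\|X_q(z)-X_p(z)\|\le\sigma M_\beta\Delta.$$

The distance in (b) compares the laws at time $\epsilon$, so $p$ and $q$ may be mutually singular.

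**Remark 5.2 (Regression loss).** If both laws satisfy $\mathbb E\|x_\epsilon\|^4\le R_4^4$, Cauchy–Schwarz gives
$$\mathbb E\|X_q-X_p\|^2\le\sigma^2M_\beta^2\Delta^2+4R_4^2\sqrt\beta.$$
For bounded $\kappa$, taking $\beta$ to be a small power of $\Delta$ yields Hölder stability in $L^2$. The exponent does not depend on $d$, $K$ or the means.

## 6 FLOW MAP LEARNING FROM DATA

### 6.1 Learning under Approximate Mixture Structure

Let $\mathcal G$ be the class of mixtures in Definition 3.1 with given $K,d^*,s_\pm$ and with $\|\mu_k\|^2+\operatorname{tr}\Sigma_k\le R^2$. For a data law $p$ with $\mathbb E\|x_0\|^2\le R^2$, define
$$\eta=\inf_{q\in\mathcal G}H(p_\Lambda,q_\Lambda),\qquad L_n=\log\frac{2n(1+R)}{\epsilon}.$$

**Theorem 6.1 (Learning bound).** *There is an estimator $\hat q\in\mathcal G$, computed from $n$ i.i.d. samples of $p$, with the following property. For $\alpha\in(0,1)$, set*
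$$\Delta_n=C\sqrt{L_n}\left(\eta+\sqrt{\frac{Kd(d^*+1)L_n+\log(1/\alpha)}{n}}\right).$$
*With probability at least $1-\alpha$ over the training randomness, every $\beta$ with $M_\beta\Delta_n\le1$ satisfies*
$$\Pr_z\big(\|X_{\hat q}(z)-X_p(z)\|>\sigma M_\beta\Delta_n\big)\le\beta.$$

**Remark 6.2.** For $p\in\mathcal G$ and $\delta\le1$, error $\sigma\delta$ on a $1-\beta$ fraction of seeds is reached with
$$n=\widetilde O\big(M_\beta^2\,Kd(d^*+1)/\delta^2\big).$$
For bounded $\kappa$, this is the parameter count times $\mathrm{poly}(K/\beta)/\delta^2$. The means enter only through logarithms.

The estimate fits the architecture of Anonymous (2026, Section 6.2). Let $\Phi_{q,N}$ be the residual network whose $N$ blocks are uniform Euler steps of $v_q$ from $t=1$ to $t=\epsilon$.

**Proposition 6.3 (Network depth).** *Let $q\in\mathcal G$, $\delta\in(0,1]$ and $N\ge\big(d(2+R)/(\epsilon\beta)\big)^CM_\beta/\delta$. Then $\|\Phi_{q,N}(z)-X_q(z)\|\le\sigma\delta$ with probability at least $1-\beta$.*

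### 6.2 A Lower Bound

**Theorem 6.4 (A polynomial factor is necessary).** *Let $K\ge3$ and $\beta,\delta\in(0,1/100]$. There are two mixtures $q^\pm$ of $K$ point masses on $\mathbb R$, so that $\kappa=1$ and $\sigma=\epsilon$, with the following properties.*

*(i) $|X_{q^\pm}'|\ge c\sigma K/\beta$ on a set of seeds of probability $4\beta$.*

*(ii) Suppose an estimator, under each of the two laws and with probability $2/3$, has error at most $\sigma\delta$ on a $1-\beta$ fraction of seeds. Then $n\ge cK^2/(\beta\delta)^2$.*

For point masses, a cluster-conditioned map of the kind used in GMRFlow (Anonymous, 2026) is determined by one sample from its cluster. The expected mass of unseen clusters is at most $K/n$. In this example, conditioning therefore reduces the dependence on $K$ from at least quadratic to linear.

## 7 CONCLUSION

Gaussian-mixture flow maps can be arbitrarily sensitive in the worst case, yet they obey a dimension-free bound around most seeds. This makes them learnable from data without a teacher, a separation condition or exact mixture structure. Three limitations remain. When $\kappa$, $d^*$ and $1/\beta$ grow together, our bound is only quasi-polynomial. The exponent in (4) is far from the lower bound. Finally, the estimator in Theorem 6.1 searches a finite net and is not computationally efficient, although Theorem 5.1 applies to any method of fitting a mixture.

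# APPENDIX

## A PROOFS IN SECTION 4

**Proof roadmap.** Section A.1 bounds differences of component scores. Section A.3 compares an arbitrary flow with a Gaussian flow. Section A.4 combines the two to bound the Jacobian at a random seed, and Section A.5 extends the bound to a neighborhood.

### A.1 Preliminary Estimates for Gaussian Mixtures

Suppress $\lambda$, and let $q_k$ be the density of $\mathcal N(\lambda\mu_k,I+\lambda^2\Sigma_k)$. Define
$$D_k=(I+\lambda^2\Sigma_k)^{-1},\quad u_k=-\nabla\log q_k=D_k(y-\lambda\mu_k),\quad u_{ij}=u_i-u_j,\quad\gamma_k=\frac{\pi_kq_k}{q_\lambda}.$$
Then $0\prec D_k\preceq I$. The component fields are $m_k=D_k(\mu_k+\lambda\Sigma_ky)$, and $m:=m_q=\sum_k\gamma_km_k$. From (1),
$$b_k:=\sum_j\gamma_ju_{jk}=\lambda(m_k-m),\qquad
\lambda\nabla m=\sum_k\gamma_k(I-D_k)+\frac12\sum_{i,j}\gamma_i\gamma_ju_{ij}u_{ij}^\top.\tag{5}$$
Let $\rho_{ij}=\int\sqrt{q_iq_j}$. Write $\mathbb E_{ij}$ for expectation under the Gaussian density $\sqrt{q_iq_j}/\rho_{ij}$, and put $e_{ij}=\mathbb E_{ij}\|u_{ij}\|^2$.

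**Lemma A.1 (Score differences).** *For $\lambda>0$,*
$$\rho_{ij}\,\mathbb E_{ij}e^{\|u_{ij}\|^2/16}\le1,\qquad
\|D_i-D_j\|^2\le e_{ij}\le16\log\frac1{\rho_{ij}},\qquad
\partial_\lambda\rho_{ij}=-\frac{\rho_{ij}e_{ij}}{4\lambda}.$$

*Proof.* The Gaussian defining $\mathbb E_{ij}$ has precision $(D_i+D_j)/2\preceq I$. Choose whitened coordinates $\xi\sim\mathcal N(0,I)$ in which
$$\psi:=\tfrac12\log(q_i/q_j)=\text{const}+\sum_l\big(a_l\xi_l-\tfrac12B_l\xi_l^2\big).$$
Positivity of $D_i$ and $D_j$ gives $|B_l|<1$. Since $\rho_{ij}\mathbb E_{ij}e^{\pm\psi}=1$,
$$\rho_{ij}^{-2}=\mathbb E_{ij}e^\psi\;\mathbb E_{ij}e^{-\psi}=\prod_l(1-B_l^2)^{-1/2}\exp\frac{a_l^2}{1-B_l^2}.$$
The precision bound gives $\|u_{ij}\|=2\|\nabla_y\psi\|\le2\|\nabla_\xi\psi\|$. Hence
$$\mathbb E_{ij}e^{\|u_{ij}\|^2/8}\le\prod_l\mathbb Ee^{(a_l-B_l\xi_l)^2/2}=\prod_l(1-B_l^2)^{-1/2}\exp\frac{a_l^2}{2(1-B_l^2)}\le\rho_{ij}^{-2}.$$
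Jensen's inequality gives the first claim and the upper bound on $e_{ij}$. The lower bound holds because $u_{ij}$ has linear part $D_i-D_j$ and $y$ has covariance at least $I$.

Finally, $\partial_\lambda q_k=-\operatorname{div}(q_km_k)$. Integration by parts gives
$$\partial_\lambda\rho_{ij}=\frac14\int\sqrt{q_iq_j}\,\langle m_i-m_j,u_{ij}\rangle,$$
and $m_i-m_j=-u_{ij}/\lambda$. □

Define
$$V_k=\sum_j\sqrt{\gamma_j/\gamma_k}\;e^{\|u_{jk}\|^2/16}\ge1,\qquad W=\sum_k\gamma_kV_k=\sum_{j,k}\sqrt{\gamma_j\gamma_k}\;e^{\|u_{jk}\|^2/16}.$$
By Lemma A.1,
$$\mathbb E_{q_\lambda}W=\sum_k\pi_k\mathbb E_{q_k}V_k\le\sum_{j,k}\sqrt{\pi_j\pi_k}\le K.\tag{6}$$
Jensen's inequality, together with $\gamma_j\le\sqrt{\gamma_j/\gamma_k}$ and (5), gives
$$\|b_k\|^2\le16\log V_k,\qquad\lambda\|\nabla m\|\le1+8\log W.\tag{7}$$
Replacing $y$ by $y+h$ increases $\log(q_j/q_k)$ by at most
$$\|u_{jk}\|\|h\|+\tfrac12\|h\|^2\le\tfrac18\|u_{jk}\|^2+\tfrac52\|h\|^2.$$
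We have $1/\gamma_k=\sum_j\pi_jq_j/(\pi_kq_k)$ and $\sum_j(\gamma_j/\gamma_k)e^{\|u_{jk}\|^2/8}\le V_k^2$. Therefore
$$-\log\gamma_k(y+h)\le2\log V_k(y)+\tfrac52\|h\|^2.\tag{8}$$
Inequality (8) plays the role of the posterior transfer estimate of Anonymous (2026, Lemma C.1), without its Lipschitz assumption.

### A.2 Proof of Proposition 4.1

*Proof.* On the diagonal, $\gamma_1=\gamma_2=\frac12$ and $m=\frac{\lambda}{2(1+\lambda^2)}y$. The trajectory from $(a,a)$ is therefore $(a_\lambda,a_\lambda)$ with $|a_\lambda|\ge|a|$. Along it,
$$u_{12}=\frac{\lambda^2a_\lambda}{1+\lambda^2}(-1,1).$$
By (5), the vector $(-1,1)$ is an eigenvector of $\nabla m$ with eigenvalue at least $\lambda^3a^2/(2(1+\lambda^2)^2)$. Integrating the variational equation over $[0,\Lambda]$ proves the claim. □

### A.3 Comparison with a Gaussian Flow

Let $p$ be any data law and let $\nu=\mathcal N(\mu,\Sigma)$, possibly degenerate. Fix $\tau\in(0,\Lambda]$ with $\tau^2\|\Sigma\|\le\frac12$. From a common point $y$ at time $\tau$, run both flows backward:
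$$y_\lambda=T^p_{\tau\to\lambda}(y),\qquad \bar y_\lambda=T^\nu_{\tau\to\lambda}(y)=\lambda\mu+P_\lambda^{-1}(y-\tau\mu),$$
where $P_\lambda=(I+\tau^2\Sigma)^{1/2}(I+\lambda^2\Sigma)^{-1/2}$. The map $\bar y_\lambda\mapsto y_\lambda$ has Jacobian
$$J_\lambda=\nabla T^p_{\tau\to\lambda}(y)\,P_\lambda,\qquad\|J_\lambda\|\le\|P_\lambda\|\le\sqrt{3/2},\qquad\det J_\lambda>0.$$
Put $Y_\lambda=J_\lambda-I$ and
$$Q_\lambda=\operatorname{tr}Y_\lambda-\log\det J_\lambda,\qquad\Psi_\lambda=Q_\lambda-\tfrac18\|Y_\lambda\|_F^2,\qquad\phi_\lambda=\log\frac{p_\lambda}{\nu_\lambda}(y_\lambda).$$

**Lemma A.2 (Exponential moment).** *For $0\le\lambda\le\tau$,*
$$\mathbb E_{y\sim\nu_\tau}\exp\big(\tfrac18(\Psi_\lambda+\phi_\tau-\phi_\lambda)\big)\le1.$$

*Proof.* Conservation of mass for the two flows reads
$$p_\tau(y)=p_\lambda(y_\lambda)\det\nabla T^p_{\tau\to\lambda}(y),\qquad\nu_\tau(y)=\nu_\lambda(\bar y_\lambda)\det P_\lambda^{-1}.$$
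Dividing these identities gives
$$\nu_\lambda(y_\lambda)\det J_\lambda=\nu_\lambda(\bar y_\lambda)\,e^{\phi_\tau-\phi_\lambda}.$$
Let $\theta=\frac18$. Since $\theta\|Y_\lambda\|\le\frac12$ everywhere, the map $\Gamma(\bar y_\lambda)=(1-\theta)\bar y_\lambda+\theta y_\lambda$ is a diffeomorphism with Jacobian $I+\theta Y_\lambda$. By log-concavity of $\nu_\lambda$,
$$\begin{aligned}
1&=\int\nu_\lambda(\Gamma)\det(I+\theta Y_\lambda)\,d\bar y_\lambda\\
&\ge\int\nu_\lambda(\bar y_\lambda)^{1-\theta}\nu_\lambda(y_\lambda)^\theta\det(I+\theta Y_\lambda)\,d\bar y_\lambda
=\mathbb E\left[e^{\theta(\phi_\tau-\phi_\lambda)}\frac{\det(I+\theta Y_\lambda)}{(\det J_\lambda)^\theta}\right].
\end{aligned}$$
For $n\ge2$ we have $|\operatorname{tr}Y^n|\le\|Y\|_F^2\|Y\|^{n-2}$. The power series of the logarithm thus gives
$$\log\det(I+\theta Y_\lambda)\ge\theta\operatorname{tr}Y_\lambda-\theta^2\|Y_\lambda\|_F^2.$$
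The ratio of determinants is therefore at least $e^{\theta\Psi_\lambda}$. □

**Lemma A.3 (Control of rotation).** *Let $\varpi=\frac49\delta_0+\frac59\cdot\frac{2\lambda\,d\lambda}{\tau^2}$, a probability measure on $[0,\tau]$. For every $y$,*
$$\log\|\nabla T^p_{0\to\tau}(y_0)\|\le1+6\int\Psi_\lambda\,\varpi(d\lambda).$$
*If $\Sigma=0$, the right side can be replaced by $1+\frac83\Psi_0$.*

*Proof. Step 1: a differential inequality.* Let a prime denote $-d/d\lambda$. Put
$$A=\nabla m_p(y_\lambda,\lambda)\succeq0,\qquad G=\lambda\Sigma(I+\lambda^2\Sigma)^{-1},\qquad0\preceq G\preceq\frac{\lambda}{2\tau^2}I.$$
Then $J'=-AJ+JG$ and $(\log\det J)'=-\operatorname{tr}(A-G)$. It follows that
$$Y'=-(A-G)-AY+YG,\qquad Q'=-\operatorname{tr}\big((A-G)Y\big).$$
Because $A-G$ is symmetric,
$$\big(\tfrac12\|Y\|_F^2\big)'=Q'-\operatorname{tr}(Y^\top AY)+\operatorname{tr}(Y^\top YG)\le Q'+\frac{\lambda}{2\tau^2}\|Y\|_F^2.$$

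*Step 2: integration.* Both $Y$ and $Q$ vanish at $\tau$. With $\mathcal I=\int_0^\tau\frac{\lambda}{2\tau^2}\|Y_\lambda\|_F^2\,d\lambda$, we obtain $\frac12\|Y_\lambda\|_F^2\le Q_\lambda+\mathcal I$, that is,
$$\tfrac38\|Y_\lambda\|_F^2\le\Psi_\lambda+\mathcal I.\tag{9}$$
Let $\bar\Psi=\int_0^\tau\Psi_\lambda\frac{2\lambda\,d\lambda}{\tau^2}$. Integrate (9) against $\frac{\lambda\,d\lambda}{2\tau^2}$, which has mass $\frac14$. This gives $\frac38\mathcal I\le\frac14\bar\Psi+\frac14\mathcal I$, so $\mathcal I\le2\bar\Psi$. Substituting into (9),
$$\|Y_0\|_F^2\le\tfrac83(\Psi_0+2\bar\Psi).$$

*Step 3: singular values.* Let $\varsigma_i$ be the singular values of $J_0$. Expanding the Frobenius norm gives
$$\Psi_0+\tfrac58\|Y_0\|_F^2=Q_0+\tfrac12\|Y_0\|_F^2=\sum_i\Big(\frac{\varsigma_i^2-1}{2}-\log\varsigma_i\Big).$$
Every summand is nonnegative, so the sum is at least $\log\|J_0^{-1}\|-\frac12$. Hence
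$$\log\|J_0^{-1}\|\le\tfrac12+\tfrac83\Psi_0+\tfrac{10}3\bar\Psi.$$
The first claim follows from $\nabla T^p_{0\to\tau}(y_0)=P_0J_0^{-1}$ and $\log\|P_0\|\le\frac12$. If $\Sigma=0$, then $G=0$ and (9) holds without $\mathcal I$, so the term $\bar\Psi$ disappears. □

### A.4 The Jacobian at a Random Seed

**Reduction to $s_-=0$.** Write $q=\tilde q*\mathcal N(0,s_-I)$. In the variables $x=y/\lambda$ and $s=\lambda^{-2}$, the ODE is
$$\frac{dx}{ds}=-\tfrac12\nabla\log\big(q*\mathcal N(0,sI)\big)(x).$$
Passing from $q$ to $\tilde q$ only shifts $s$ by $s_-$, and leaves the seed $\lim_{s\to\infty}x/\sqrt s$ unchanged. Thus
$$X_q=\sigma\,T^{\tilde q}_{0\to\tilde\Lambda},\qquad\tilde\Lambda^{-2}=\Lambda^{-2}+s_-,\qquad1+\tilde\Lambda^2(s_+-s_-)=\kappa.$$
For the rest of Appendix A we therefore assume $s_-=0$ and $\kappa=1+\Lambda^2s_+$, and we bound $T=T_q$.

**Proposition A.4.** *Let $\ell=\log(K/\beta)$. Each of the following upper bounds on $\log\|\nabla T(z)\|$ holds with probability at least $1-\beta$:*

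*(i) $1+180\ell+(1+8\ell)\log\kappa$;*

*(ii) $1+24\ell+3d^*\log\kappa$;*

*(iii) $\frac12\log\kappa+\beta^{-1}\log K$.*

*Proof.* Let $\mathcal A$ be any event of probability at least $\beta$, and let $\mathbb E_{\mathcal A}$ denote expectation conditional on it. Jensen's inequality gives
$$\mathbb E_{\mathcal A}Z\le\log(\mathbb Ee^Z/\beta).\tag{10}$$
For (i) and (ii) it suffices to bound $\mathbb E_{\mathcal A}\log\|\nabla T(z)\|$ for every such $\mathcal A$. Indeed, if the bound failed with probability at least $\beta$, we could take $\mathcal A$ to be the event of failure.

*(i) Step 1: setup.* Let $\tau=\min\{\Lambda,(2s_+)^{-1/2}\}$. Draw $k\sim\pi$, and then draw $y_\tau$ from component $k$ at time $\tau$. Let $y_\lambda$ be the mixture trajectory through this point. Then $y_\lambda\sim q_\lambda$ for all $\lambda$, and $z=y_0$ is standard Gaussian.

Apply Section A.3 conditionally on $k$, with $p=q$ and $\nu=\mathcal N(\mu_k,\Sigma_k)$. Put $f_\lambda=-\log\gamma_k(y_\lambda,\lambda)\ge0$. Then $\phi_\lambda=f_\lambda+\log\pi_k$, so $\phi_\tau-\phi_\lambda\ge-f_\lambda$. Lemma A.2 and (10) give
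$$\mathbb E_{\mathcal A}(\Psi_\lambda-f_\lambda)\le8\ell.\tag{11}$$

*Step 2: the label stays plausible.* Since $\mathbb Ee^{f_0}=\mathbb E\,\pi_k^{-1}\le K$, we have $\mathbb E_{\mathcal A}f_0\le\ell$. For $0<\lambda\le\tau$, put $U_\lambda=\log V_k(\bar y_\lambda,\lambda)$. Given $k$, the point $\bar y_\lambda$ has exactly the law of component $k$ at time $\lambda$. So (6) and (10) give $\mathbb E_{\mathcal A}U_\lambda\le\ell$.

Apply (3) to the curve $\bar y$, whose velocity is $m_k$. By (5), (7) and Cauchy–Schwarz,
$$\|y_\lambda-\bar y_\lambda\|^2\le\left(\int_\lambda^\tau4\sqrt{U_s}\,\frac{ds}{s}\right)^2\le16\log\frac\tau\lambda\int_\lambda^\tau U_s\frac{ds}s.$$
Now (8) yields
$$\mathbb E_{\mathcal A}f_\lambda\le\big(2+40\log^2(\tau/\lambda)\big)\ell.$$
Since $\int_0^\tau\log^2(\tau/\lambda)\frac{2\lambda\,d\lambda}{\tau^2}=\frac12$, we get $\int\mathbb E_{\mathcal A}f_\lambda\,\varpi(d\lambda)\le22\ell$. Combining this with (11) and Lemma A.3,
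$$\mathbb E_{\mathcal A}\log\|\nabla T^q_{0\to\tau}(z)\|\le1+180\ell.$$

*Step 3: the remaining scales.* By Grönwall's inequality, (7), (6) and (10),
$$\mathbb E_{\mathcal A}\log\|\nabla T^q_{\tau\to\Lambda}(y_\tau)\|\le\int_\tau^\Lambda\big(1+8\,\mathbb E_{\mathcal A}\log W(y_\lambda,\lambda)\big)\frac{d\lambda}\lambda\le(1+8\ell)\log\frac\Lambda\tau.$$
Finally, $(\Lambda/\tau)^2=\max\{1,2(\kappa-1)\}\le\kappa^2$. The chain rule proves (i).

*(ii)* Draw $k\sim\pi$, $x_0\sim\mathcal N(\mu_k,\Sigma_k)$ and $y=\Lambda x_0+g$. Apply Section A.3 conditionally on $x_0$, with $\nu=\delta_{x_0}$ and $\tau=\Lambda$. Then $\phi_0=0$. Writing $\varphi$ for the standard Gaussian density,
$$e^{-\phi_\Lambda}=\frac{\varphi(g)}{q_\Lambda(y)}\le\frac{\varphi(g)}{\pi_kq_k(y)}.$$
A Gaussian integral in the eigenbasis of $\Sigma_k$ gives
$$\mathbb E[\varphi(g)/q_k(y)\mid k]=\det(I+\Lambda^2\Sigma_k)\le\kappa^{d^*}.$$
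Thus $\mathbb Ee^{-\phi_\Lambda}\le K\kappa^{d^*}$. Lemma A.2 and two uses of (10) give $\mathbb E_{\mathcal A}\Psi_0\le9\ell+d^*\log\kappa$. The last claim of Lemma A.3 proves (ii).

*(iii)* The second term of $\lambda\nabla m$ in (5) has trace $\sum_k\gamma_k\|b_k\|^2$. Therefore
$$\log\|\nabla T(z)\|\le\int_0^\Lambda\frac{\lambda s_+\,d\lambda}{1+\lambda^2s_+}+\int_0^\Lambda\lambda\Big(\sum_k\gamma_k\|m_k-m\|^2\Big)(y_\lambda,\lambda)\,d\lambda.$$
The first integral equals $\frac12\log\kappa$. By (2), the second has mean $\sum_k\pi_k\mathrm{KL}(q_k\|q_\Lambda)\le\log K$, with $q_k$ taken at time $\Lambda$. Markov's inequality proves (iii). □

### A.5 Proof of Theorem 4.2

**Lemma A.5 (Second derivatives).** *Along the trajectory $y_\lambda$ of a Gaussian seed, let*
$$\mathcal B=\int_0^\Lambda\sup_{\|h\|\le1}\|\nabla^2m(y_\lambda+h,\lambda)\|\,d\lambda.$$
*Then $\mathbb E\mathcal B\le CK^3$.*

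*Proof.* By (1), $\lambda\nabla^2m=\nabla^3\log q_\lambda$. For a unit vector $w$,
$$\partial_w^3\log q_\lambda=\sum_k\gamma_k\langle b_k,w\rangle^3+3\,\mathrm{Cov}_{k\sim\gamma}\big(\langle u_k,w\rangle,\,w^\top D_kw\big).$$
Polarization and Jensen's inequality give
$$\lambda\|\nabla^2m\|\le C\sum_{i,j}\gamma_i\gamma_j\big(\|u_{ij}\|^3+\|u_{ij}\|\|D_i-D_j\|\big).$$
Let $\|h\|\le1$, and evaluate unmarked quantities at $y$. Since $\sum_k\gamma_kb_k=0$, Jensen's inequality in the denominator gives
$$\gamma_j(y+h)=\frac{\gamma_je^{\langle b_j,h\rangle-h^\top D_jh/2}}{\sum_k\gamma_ke^{\langle b_k,h\rangle-h^\top D_kh/2}}\le e^{1/2}\gamma_je^{\|b_j\|}.$$
Also $\|u_{ij}(y+h)\|\le a_{ij}:=\|u_{ij}\|+\|D_i-D_j\|$, and
$$\sum_{i,j}\gamma_i\gamma_je^{2\|b_i\|+2\|b_j\|}\le\sum_j\gamma_je^{4\|b_j\|}\le\sum_{i,j}\gamma_i\gamma_je^{4\|u_{ij}\|}\le CW.$$
By Cauchy–Schwarz,
$$\lambda\sup_{\|h\|\le1}\|\nabla^2m(y+h)\|\le C\,W^{1/2}\Big(\sum_{i,j}\gamma_i\gamma_j(a_{ij}^4+a_{ij}^6)\Big)^{1/2}.$$
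We have $q_\lambda\gamma_i\gamma_j\le\sqrt{q_iq_j}$. Equivalence of Gaussian moments and Lemma A.1 then give
$$\mathbb E_{q_\lambda}\big[\gamma_i\gamma_j(a_{ij}^4+a_{ij}^6)\big]\le C\rho_{ij}e_{ij}^2(1+e_{ij})\le C\rho_{ij}^{1/2}e_{ij}^2.$$
A second use of Cauchy–Schwarz, with (6), yields
$$\mathbb E\mathcal B\le C\sqrt K\sum_{i,j}\int_0^\Lambda\rho_{ij}^{1/4}e_{ij}\frac{d\lambda}\lambda.$$
By Lemma A.1, $\rho_{ij}^{1/4}e_{ij}/\lambda=-16\,\partial_\lambda\rho_{ij}^{1/4}$. Each integral is therefore at most $16$. □

*Proof of Theorem 4.2.* Let $M\ge1$ be the exponential of the smallest bound in Proposition A.4 at level $\beta/2$. Let $B_0=CK^3/\beta\ge1$. By Lemma A.5 and Markov's inequality, with probability at least $1-\beta$ we have both $\|\nabla T(z)\|\le M$ and $\mathcal B\le B_0$.

Fix such a seed and put $y=T(z)$. If $\|y'-y\|\le1$, the backward trajectories from $y$ and $y'$ stay within $\|y'-y\|$ of each other. The propagators of both variational equations are contractions, so Duhamel's formula gives
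$$\|\nabla S_q(y')-\nabla S_q(y)\|\le B_0\|y'-y\|.$$
Hence $\|\nabla S_q(y')^{-1}\|\le2M$ on the ball of radius $1/(2MB_0)$ around $y$. The image under $T$ of a segment from $z$ of length at most $1/(4M^2B_0)$ cannot leave this ball. So $\|\nabla T\|\le2M$ within that distance of $z$. Both $2M$ and $4M^2B_0$ are at most $M_\beta$ when $C$ in (4) is large enough. □

## B PROOFS IN SECTION 5

*Proof of Theorem 5.1.* Let $z'=S_q(T_p(z))$, so that $X_p(z)=X_q(z')$. We claim that
$$\Pr\big(\|z'-z\|>8\Delta/\sqrt\beta\big)\le\beta/2.\tag{12}$$
Let $M$ be the constant of Theorem 4.2 at level $\beta/2$, and choose $C$ in (4) so that $M_\beta\ge8M/\sqrt\beta$. Then $M_\beta\Delta\le1$ gives $8\Delta/\sqrt\beta\le1/M$. Theorem 4.2 and (12) together prove the result.

*Case (a).* Apply (3) for $q$ to the curve $y_\lambda=T^p_{0\to\lambda}(z)$. Since $v=(x-m)/t$ and $|d\lambda|=dt/t^2$,
$$\|z'-z\|\le\int_0^\Lambda\|m_p-m_q\|\,d\lambda=\int_\epsilon^1\|v_p-v_q\|\frac{dt}t$$
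along this trajectory. Cauchy–Schwarz gives $\mathbb E\|z'-z\|^2\le\mathcal E/\epsilon$, and (12) follows from Markov's inequality.

*Case (b).* Let $o=(p+q)/2$. By (3) and Minkowski's inequality,
$$\|S_o-S_p\|_{L^2(p_\Lambda)}\le\int_0^\Lambda\|m_p-m_o\|_{L^2(p_\lambda)}\,d\lambda.$$
Since $p_\lambda\le2o_\lambda$, the integrand is at most $R+\sqrt2R\le3R$. Use this bound up to $\lambda=\min\{\Lambda,h/R\}$. Beyond that point, use Cauchy–Schwarz, (2) and
$$\mathrm{KL}(p_\Lambda\|o_\Lambda)\le\int\frac{(p_\Lambda-q_\Lambda)^2}{2(p_\Lambda+q_\Lambda)}\le h^2.$$
This gives $\|S_o-S_p\|_{L^2(p_\Lambda)}\le\Delta$. By symmetry, $\|S_o-S_q\|_{L^2(q_\Lambda)}\le\Delta$.

Let $F_p=\{\|S_o-S_p\|>4\Delta/\sqrt\beta\}$, and define $F_q$ likewise. Then $p_\Lambda(F_p)$ and $q_\Lambda(F_q)$ are at most $\beta/16$. Moreover $h\le\Delta\le\sqrt\beta/8$, so
$$p_\Lambda(F_q)\le2q_\Lambda(F_q)+2h^2\le\beta/4.$$
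The point $y=T_p(z)$ has law $p_\Lambda$, and $z'-z=S_q(y)-S_p(y)$. The triangle inequality outside $F_p\cup F_q$ proves (12). □

## C PROOFS IN SECTION 6

### C.1 Proof of Theorem 6.1

We use the following property of $\rho$-estimators (Baraud & Birgé, 2018). For any finite family $\mathcal F$ of densities there is an estimator $\hat f\in\mathcal F$ such that, given $n$ i.i.d. samples from any density $f$, with probability at least $1-\alpha$,
$$H(f,\hat f)^2\le C\Big(\min_{f'\in\mathcal F}H(f,f')^2+\frac{\log(2|\mathcal F|/\alpha)}n\Big).$$

*Proof.* Write $\Sigma_k=s_-I+B_kB_k^\top$ with $B_k\in\mathbb R^{d\times d^*}$. The admissible pairs $(\mu_k,B_k)$ lie in a Euclidean ball of radius $R$ and dimension $d(d^*+1)$. With $\zeta=\epsilon/\sqrt n$, take $\zeta$-nets inside the set of admissible pairs and inside the set of vectors $(\sqrt{\pi_k})_k$. These define a finite subclass $\mathcal G'\subset\mathcal G$ with
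$$\log|\mathcal G'|\le CKd(d^*+1)L_n.$$

Couple two components with $\zeta$-close parameters through the same Gaussian variables. Convexity of relative entropy shows that their laws at time $\Lambda$ satisfy $H^2\le\mathrm{KL}\le\Lambda^2\zeta^2/2$. Changing the weights costs at most $\zeta$ in $H$. By joint convexity of $H^2$, every member of $\mathcal G$ is thus within $(1+\Lambda)\zeta=n^{-1/2}$ of $\mathcal G'$ at time $\Lambda$.

From each sample $x_i$, form $\Lambda x_i+g_i$ with fresh Gaussian noise. These are i.i.d. draws from $p_\Lambda$. Apply the estimator above to $\{q_\Lambda:q\in\mathcal G'\}$. With probability at least $1-\alpha$,
$$H(p_\Lambda,\hat q_\Lambda)\le h:=C\left(\eta+\sqrt{\frac{Kd(d^*+1)L_n+\log(1/\alpha)}n}\right).$$
Since $h\ge n^{-1/2}$, we have $\log_+(R/(\epsilon h))\le L_n$. Theorem 5.1(b) with $q=\hat q$ finishes the proof. □

### C.2 Proof of Proposition 6.3

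*Proof.* An Euler step from $t$ to $r$ sends $x$ to $\frac rtx+(1-\frac rt)m$. In the $y$-coordinates the network is therefore
$$w_{i+1}=w_i+(\lambda_{i+1}-\lambda_i)\,m(w_i,\lambda_i),\qquad w_0=z,$$
with steps at most $1/(N\epsilon^2)$ and output $\epsilon w_N$.

The component formula gives $\|m(y,\lambda)\|\le R+a(\lambda)\|y\|$, where $a(\lambda)=\lambda R^2/(1+\lambda^2R^2)$. The function $a$ is $R^2$-Lipschitz. For $N\ge R^2/\epsilon^3$, its Riemann sum is thus at most $1+\frac12\log(1+\Lambda^2R^2)$. Consequently,
$$\|w_i\|\le e\sqrt{1+\Lambda^2R^2}\,(\|z\|+\Lambda R).$$
Since $D_k\preceq I$, the fields $m_k$ and the first derivatives of $m_k$ and $\log q_k$ in $(y,\lambda)$ are bounded by a fixed polynomial in $\|y\|,R,\Lambda$. The same holds for
$$\partial m=\sum_k\gamma_k\,\partial m_k+\mathrm{Cov}_\gamma(m_k,\partial\log q_k).$$
Applying (3) to the linear interpolation of the iterates gives
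$$\|S_q(w_N)-z\|\le\frac1N\Big(\frac{2+\|z\|+R}{\epsilon}\Big)^C.$$
With probability at least $1-\beta/2$ we have $\|z\|^2\le2d/\beta$. The right side is then at most $\delta/M$, where $M$ is the constant of Theorem 4.2 at level $\beta/2$. Since $\Phi_{q,N}(z)=X_q(S_q(w_N))$, that theorem proves the claim. □

### C.3 Proof of Theorem 6.4

*Proof.* Let $w=10\beta/(K-2)$, $a=9w\delta\le\beta$ and $D=2K+C\sqrt{\log(K/\beta)}$. Under $q^\pm$, let $\Lambda x_0$ have mass $w$ at each of $1,\dots,K-2$, mass $\frac12-5\beta\pm a$ at $-D$, and mass $\frac12-5\beta\mp a$ at $D$.

Let $F_\pm$ be the distribution functions of $q^\pm_\Lambda$, and let $F_0$ be that of $\mathcal N(0,1)$. In one dimension the flow is increasing, so $T_{q^\pm}=F_\pm^{-1}\circ F_0$. For $C$ large, the following hold on $[-D/2,D/2]$:
$$F_\pm'\le3w,\qquad F_+(y)-F_-(y)=2a\big(F_0(y+D)-F_0(y-D)\big)\ge a.$$
Also $F_\pm(-D/2)\le\frac12-2\beta$ and $F_\pm(D/2)\ge\frac12+2\beta$.

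The seeds with $|F_0(z)-\frac12|\le2\beta$ have probability $4\beta$, and both maps send them into this interval. For these seeds,
$$T_{q^\pm}'(z)\ge\frac{F_0'(z)}{3w}\ge\frac{cK}\beta,\qquad|T_{q^+}(z)-T_{q^-}(z)|\ge\frac a{3w}=3\delta.$$
The first inequality is (i). By the second, no map is $\sigma\delta$-accurate on a $1-\beta$ fraction of seeds for both laws. An estimator as in (ii) therefore distinguishes them, so the total variation distance between their $n$-fold products is at least $1/3$.

Since $H(q^+,q^-)\le Ca$, that distance is at most $C\sqrt n\,a$. Hence $n\ge c/a^2\ge cK^2/(\beta\delta)^2$. □
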